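# Projection-Free Mirror Descent and the Trade-off Between Gradients and Linear Optimizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the smallest error that $N$ sub-gradients and $K$ linear optimizations can guarantee in high-dimensional convex programming. The result covers every $\ell_p$ and Schatten-$p$ norm with $1\le p<\infty$, and every smoothness exponent from $\kappa=1$ (Lipschitz objective) to $\kappa=2$ (Lipschitz gradient). If $\kappa\le p$, one algorithm makes the optimal number of calls to both oracles. If $\kappa>p$, no algorithm does, even with randomization, and we find the whole trade-off curve. In particular, the guarantee of conditional gradient sliding is unattainable for every $p<2$. The algorithm couples accelerated mirror descent to a virtual queue with a second mirror map. This answers a question of Asgari and Neely.

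**Key words.** Projection-free optimization, mirror descent, Frank-Wolfe method, oracle complexity

**MSC codes.** 90C25, 90C60

## 1. Introduction

Consider minimizing a convex function $f:\mathbb R^n\to\mathbb R$ over a compact convex set $\mathcal X$. A projection-free method reaches $f$ through a first-order oracle. It reaches $\mathcal X$ only through a linear optimization oracle,

$$\mathrm{LO}(c)\in\operatorname{Argmin}_{x\in\mathcal X}\langle c,x\rangle .$$

Either oracle can be the expensive one, so we count the $N$ first-order calls and the $K$ linear optimizations separately.

In the Euclidean norm the two counts do not compete. For non-smooth $f$, accuracy $\epsilon$ is reached with the optimal $N,K=O(\epsilon^{-2})$ [2, 21]. For smooth $f$, conditional gradient sliding has the optimal $N=O(\epsilon^{-1/2})$ and $K=O(\epsilon^{-1})$ [14].

The algorithm of Asgari and Neely [2] is especially simple. One sequence takes unconstrained sub-gradient steps, and a second consists of answers of LO. Their accumulated difference, a virtual queue, supplies the next direction for LO. Asgari and Neely ask whether this algorithm can inherit the advantages of mirror descent in other norms, for example on the probability simplex. We answer the question for all algorithms, and the answer depends on how the smoothness of $f$ compares with that of the norm.

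### 1.1. Main Result

Suppose $\mathcal X$ lies in the $\ell_p$ ball of radius $R$ and, for some $\kappa\in[1,2]$,

$$f(y)\le f(x)+\langle g,y-x\rangle+L\|y-x\|^\kappa,\qquad\forall x,y\in\mathbb R^n,\ g\in\partial f(x).\tag{1.1}$$

A $G$-Lipschitz function satisfies (1.1) with $\kappa=1$ and $L=2G$. Let $\mathcal E(N,K)$ be the minimax expected error, in the worst dimension (Section 2.2). Write

$$q=\max\{p,2\},\qquad s=\min\{p,2\},\qquad \tfrac1p+\tfrac1{p^*}=1,\qquad M=\min\{N,K\}.$$

**THEOREM 1.1.** *For $1\le p<\infty$, $1\le\kappa\le2$ and all $N,K\ge1$,*

$$\mathcal E(N,K)\asymp LR^\kappa\left(\frac1{N^{\kappa+\kappa/q-1}}+\frac1{K^{\kappa-\kappa/s}\,M^{(\kappa/s-1)_+}}\right),\tag{1.2}$$

*with constants depending only on $p$. The same holds for the Schatten-$p$ norm. The upper bound is attained by a deterministic algorithm. The lower bound holds for randomized algorithms that may query $f$ anywhere.*

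The table lists some cases, with $L=R=1$.

| Norm | Non-smooth ($\kappa=1$) | Smooth ($\kappa=2$) |
|---|---|---|
| $p>2$ | $N^{-1/p}+K^{-1/2}$ | $N^{-1-2/p}+K^{-1}$ |
| $p=2$ (known) | $N^{-1/2}+K^{-1/2}$ | $N^{-2}+K^{-1}$ |
| $1<p<2$ | $N^{-1/2}+K^{-1/p^*}$ | $N^{-2}+K^{-2/p^*}M^{1-2/p}$ |
| $p=1$ | $1$ | $M^{-1}$ |

If $\kappa\le p$, each term of (1.2) involves only one oracle, so both counts can be optimal together.

If $\kappa>p$, the second term equals $K^{1-\kappa}(K/M)^{\kappa/p-1}$. Any method that makes as few linear optimizations as Frank-Wolfe must then also use as many gradients, up to a constant. For example, for smooth problems in $\ell_{4/3}$ the efficient pairs form the curve

$$NK\asymp\epsilon^{-2},\qquad \epsilon^{-1/2}\lesssim N\lesssim\epsilon^{-1}.$$

For $p=1$, no dimension-independent number of linear optimizations improves the order of the Frank-Wolfe gradient count. Section 5 treats the simplex in finite dimension, and also the strongly convex question of [2].

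### 1.2. History and Related Work

The first term of (1.2) is the classical complexity of optimization over a known set [16, 17, 11]. Randomized lower bounds for it appear in [7].

The Frank-Wolfe method [9, 12] has error $O(M^{1-\kappa})$ in every norm [18]. The standard lower bounds on $K$ rest on the sparsity of the output [12, 13]. In $\ell_p$, the approximate Carathéodory theorem of [15] gives the rate $K^{1/s-1}$ when $f$ is the distance to a known point. Its proof runs mirror descent in the dual space, as does the earlier method [6] for objectives with an explicit Fenchel-type representation.

For black-box objectives, the simultaneous guarantees of [14, 21, 2, 3] are Euclidean, a limitation noted explicitly in [21]. So is the method of Ouyang and Squires [19] for $1<\kappa<2$. It uses $O(\epsilon^{-4/(3\kappa-2)})$ linear optimizations, but unlike ours it queries only feasible points. A later revision of [2] treats strong convexity with the stronger local linear oracle of [10].

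Recent work proves lower bounds for randomized linear-oracle methods [20], and trade-offs between regret and oracle calls in Euclidean online learning [1, 23]. The latter use changing losses and require feasible play in every round. We know of no earlier result showing that the two optimal counts are incompatible for one fixed objective that can be queried anywhere.

Our algorithm takes its queue from [2] and its averaging scheme from accelerated gradient methods [22]. The queue potential is a Burkholder-type function, in the spirit of [8]. The lower bounds use the standard device of hidden random directions [24, 7].

## 2. Preliminaries

Fix a norm $\|\cdot\|$ and a minimizer $x^*$ of $f$ on $\mathcal X$. Define $\Delta(x)=f(x)-f(x^*)$.

### 2.1. Two mirror maps

Let $\mathcal Y\supseteq\mathcal X$ be a known, simple, compact convex set of diameter at most $D$. The algorithm works under the following assumptions, for any $q\ge2$ and $s\in[1,2]$.

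**(A1) Convexity.** There is a continuous convex function $\omega$ on $\mathcal Y$ such that, for every $\theta$, the maximizer $\pi(\theta)$ of $\langle\theta,z\rangle-\omega(z)$ on $\mathcal Y$ satisfies

$$\langle\theta,z\rangle-\omega(z)\le\langle\theta,\pi(\theta)\rangle-\omega(\pi(\theta))-\|z-\pi(\theta)\|^q,\qquad\forall z\in\mathcal Y.$$

A positive bound $\Omega\ge\omega(x^*)-\min_{\mathcal Y}\omega$ is known.

**(A2) Smoothness.** There are a norm $|\cdot|\ge\|\cdot\|$ and a constant $S$ such that

$$|x+d|^s+|x-d|^s\le2|x|^s+S\|d\|^s,\qquad\forall x,d.$$

For $\ell_p$ and Schatten-$p$ norms, take $\mathcal Y$ to be the ball and $|\cdot|=\|\cdot\|$. Clarkson's inequalities and the 2-uniform convexity and smoothness inequalities (see [4]) give:

- for $1<p\le2$: $\ \omega=\|z\|^2/(p-1)$, $q=2$, $s=p$, $S=2$;
- for $p\ge2$: $\ \omega=2^{p-1}\|z\|^p$, $q=p$, $s=2$, $S=2(p-1)$.

### 2.2. Problem setup

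An algorithm knows $n,p,\kappa,L,R,N,K$. It makes at most $N$ calls that return $f(x)$ and a sub-gradient, and at most $K$ calls to LO. It may randomize and compute freely, and it must return a point $\hat x\in\mathcal X$. The oracles' choices among valid answers are part of the instance. We define

$$\mathcal E(N,K)=\sup_n\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\{\Delta(\hat x)\}.$$

By rescaling, $\mathcal E$ is proportional to $LR^\kappa$.

## 3. Projection-free Mirror Descent

We describe the algorithm for $L=D=1$. In general, replace $x$ by $x/D$, and divide $f$ by $LD^\kappa$ and $\omega$ by $D^q$.

The two oracles run at different speeds on a common clock $[0,1)$. One sub-gradient is taken in each *round* $I_t=[A_{t-1},A_t)$, where

$$A_t=(t/N)^2,\qquad a_t=A_t-A_{t-1},\qquad t=1,\dots,N.$$

The clock is also divided into *frames*. Each frame consists of $m$ equal *slots*, and LO is called once per slot. A frame has its own queue, a base vector $h$, and a weight $\beta$. There are two modes.

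- **Short frames.** The frames are the rounds, with $h=g_t$ and $\beta=8N^{-\kappa}/a_t$.
- **One long frame.** The frame is $[0,1)$, with $\beta=18$ and $h\in\partial f(x^\circ)$ for a given $x^\circ\in\mathcal X$.

Let $\phi=|\cdot|^s/S$, let $\phi'$ be a sub-gradient of $\phi$, and put $\rho=\kappa/s$. Define

$$\sigma=8N^{-\kappa}(\Omega/N)^{\kappa/q-1},\qquad P_i(Q)=\rho S^\rho m^{1-\kappa}\big(\phi(Q)+9(m+1-i)\big)^{\rho-1}\phi'(Q).$$

**Algorithm 3.1** Projection-free mirror descent

1. Set $\theta_0=0$ and choose $x_0\in\mathcal Y$.
2. When round $t$ starts, set $c_t=\pi(\theta_{t-1}/\sigma)$ and $y_t=(A_{t-1}x_{t-1}+a_tc_t)/A_t$. Request $g_t\in\partial f(y_t)$.
3. When a frame starts, set $Q_0=0$.
4. When its slot $i\in\{0,\dots,m-1\}$ starts, set $u=h+\beta P_i(Q_i)$ and $w=\mathrm{LO}(u)$.
5. Throughout round $t$, keep $z=\pi\big((\theta_{t-1}+a_t(u-g_t))/\sigma\big)$.
6. When slot $i$ ends, set $Q_{i+1}=Q_i+d_i$, where $d_i$ is the mean of $w-z$ over the slot.
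7. When round $t$ ends, let $u_t,w_t,z_t$ be the means of $u,w,z$ over $I_t$. Set
$$\theta_t=\theta_{t-1}+a_t(u_t-g_t),\qquad x_t=(A_{t-1}x_{t-1}+a_t\zeta_t)/A_t,$$
where $\zeta_t=w_t$ with short frames and $\zeta_t=z_t$ with one long frame.
8. **Return** $\bar w=\sum_ta_tw_t\in\mathcal X$.

The variables change only when a round or slot starts, so all means are finite sums.

**THEOREM 3.1** (Convergence of Algorithm 3.1). *Assume (1.1), (A1) and (A2). Define*

$$\alpha_N=16L\,\Omega^{\kappa/q}N^{1-\kappa-\kappa/q},\qquad\gamma_m=LD^\kappa(18S)^{\kappa/s}m^{\kappa/s-\kappa}.$$

*(i) With short frames, the algorithm uses $N$ sub-gradients and $Nm$ linear optimizations, and*
$$\Delta(\bar w)\le\alpha_N+8N^{1-\kappa}\gamma_m.$$

*(ii) With one long frame, it uses $N+1$ sub-gradients and $m$ linear optimizations, and*
$$\Delta(\bar w)\le\tfrac18\Delta(x^\circ)+\tfrac98(\alpha_N+18\gamma_m).$$

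*(iii) For any $N,K\ge1$, restarting (ii) with at most $6N$ sub-gradients and $5K$ linear optimizations in total gives $\hat x\in\mathcal X$ with*
$$\Delta(\hat x)\le3\alpha_N+41\gamma_K+LD^\kappa M^{-3}.$$

*Proof.* See Appendix A. ∎

*Proof of the upper bound in Theorem 1.1.* One call to each oracle already gives error $LD^\kappa$. Indeed, for $y\in\mathcal Y$ and $g\in\partial f(y)$,

$$f(\mathrm{LO}(g))\le f(y)+\langle g,x^*-y\rangle+LD^\kappa\le f(x^*)+LD^\kappa.\tag{3.1}$$

This proves the bound when $M<6$. For $p=1$ it is the Frank-Wolfe bound (see the remark after Lemma A.3).

Now let $p>1$, so that $\Omega=O(R^q)$. If $\kappa\le s$, use (iii) with budgets $\lfloor N/6\rfloor$ and $\lfloor K/6\rfloor$. The extra term $M^{-3}\le N^{-2}+K^{-1}$ is dominated by (1.2). If $\kappa>s$, use (i) with $M$ rounds and $m=\lfloor K/M\rfloor$. When $M=K$, the term $\alpha_K=O(LR^\kappa K^{1-\kappa})$ is dominated by the second term of (1.2). ∎

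## 4. Lower Bounds

The next theorem contains the trade-off.

**THEOREM 4.1.** *For $1\le p\le2$,*
$$\mathcal E(N,K)\ge c_p\,LR^\kappa K^{-\kappa/p^*}M^{-(\kappa/p-1)_+}.$$
*A dimension polynomial in $N+K$ suffices.*

*Proof.* See Appendix B. ∎

The hard set is built on hidden vertices arranged in groups. A linear optimization reveals one vertex. A gradient reveals the rest of a group that has already been entered, but nothing about later groups. The objective rewards spreading mass over many groups.

The following form of the classical bound allows randomization and unrestricted queries. Its proof follows the smoothing argument of [11].

**THEOREM 4.2.** *For $2\le p<\infty$, $\ \mathcal E(N,K)\ge c_p\,LR^\kappa N^{1-\kappa-\kappa/p}$.*

*Proof.* See Appendix B. ∎

*Proof of the lower bound in Theorem 1.1.* Let $U:E\to F$ and $V:F\to E$ be linear maps between normed spaces, with $VU=I$. An instance $(\mathcal X,f)$ on $E$ gives an instance $(U\mathcal X,f\circ V)$ on $F$, with parameters $\|U\|R$ and $\|V\|^\kappa L$. Each call to the new oracles is simulated by one call to the old ones. An output $\hat x$ gives the feasible point $V\hat x$ with the same error. So lower bounds pass from $E$ to $F$, losing a factor $(\|U\|\|V\|)^\kappa$.

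For $1<p<\infty$, take $E=\ell_2^k$ and $F=L_p(\{\pm1\}^k)$, which is isometric to $\ell_p^{2^k}$. Let $\varepsilon_i$ be the coordinate functions, $Ua=\sum_ia_i\varepsilon_i$, and $Vx=(\mathbb E\{x\varepsilon_i\})_i$. Khintchine's inequality in $L_p$ and $L_{p^*}$ bounds both norms in terms of $p$.

For $1<p\le2$, the first term of (1.2) thus comes from Theorem 4.2 in $\ell_2$, and the second from Theorem 4.1. For $p>2$, the first comes from Theorem 4.2, and the second from Theorem 4.1 in $\ell_2$. For $p=1$, the second term $M^{1-\kappa}$ dominates the first.

For Schatten norms, let $U$ form a diagonal matrix and let $V$ extract the diagonal. Both maps have norm one. ∎

## 5. Two Applications

### 5.1. The probability simplex

Let $\mathcal Y$ be the simplex in $\mathbb R^n$, $n\ge2$, with the $\ell_1$ norm. By Pinsker's inequality, (A1) holds with $\omega=2\sum_iz_i\log z_i$, $q=2$ and $\Omega=2\log n$. Assumption (A2) holds with $|\cdot|=\sqrt n\|\cdot\|_2$, $s=2$ and $S=2n$. For every compact convex $\mathcal X\subseteq\mathcal Y$, Theorem 3.1(iii) gives error

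$$O\left(L\left[\frac{(\log n)^{\kappa/2}}{N^{3\kappa/2-1}}+\Big(\frac nK\Big)^{\kappa/2}\right]\right).$$

So the sub-gradient count keeps the logarithmic dimension dependence of mirror descent. The linear dependence of $K$ on $n$ cannot be removed.

**THEOREM 5.1.** *Let $n\ge64K(N+3)$. Consider a deterministic algorithm whose first-order queries lie in the simplex. There are a face $\mathcal X$ of the simplex and an $f$ satisfying (1.1) in $\ell_1$ on which its error is at least $LM^{1-\kappa}/1600$.*

*Proof.* See Appendix B. ∎

For example, take $\kappa=2$ and $L=1$. Then $O(\sqrt{\log n/\epsilon})$ gradients and $O(n/\epsilon)$ linear optimizations suffice. Any such algorithm with fewer than $1/(1600\epsilon)$ gradients needs at least a constant times $n\epsilon$ linear optimizations.

### 5.2. Strongly convex objectives

**COROLLARY 5.2.** *Let $1<p\le2$, $\kappa=1$ and $\epsilon\le LR/2$. Suppose $\Delta(x)\ge\mu\|x-x^*\|^2$ on $\mathcal X$ for a known $\mu>0$. Then error $\epsilon$ is reached with*

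$$N=O\Big(\frac{L^2}{\mu\epsilon}+\log\frac{LR}\epsilon\Big),\qquad K=O\big((LR/\epsilon)^{p^*}\big).$$

*Proof.* Suppose $\Delta(x^\circ)\le\epsilon_0$. Let $\mathcal Y$ be the ball of radius $2R$ about $x^\circ$, with $\omega(z)=\|z-x^\circ\|^2/(p-1)$ and $\Omega=\epsilon_0/(\mu(p-1))$. Take the least $N$ and $m$ with $\alpha_N\le\epsilon_0/6$ and $18\gamma_m\le\epsilon_0/6$. Theorem 3.1(ii) gives error $\epsilon_0/2$. Start from (3.1), repeat, and sum the costs. ∎

For $p=2$, this attains the $O(1/N)$ sub-gradient rate asked about in [2] with the ordinary linear oracle.

## 6. Conclusions and Open Problems

Mirror descent can be made projection-free without increasing the order of its sub-gradient count. In $\ell_p$, the number of linear optimizations can be optimal at the same time exactly when $\kappa\le p$.

Several questions remain. Our bounds count oracle calls only, and for Schatten norms with $p\ne2$ the mirror maps themselves require singular value decompositions. The algorithm queries $f$ on $\mathcal Y$, and we have not determined the trade-off for queries confined to $\mathcal X$ or for noisy sub-gradients. The case of different norms for the set and the objective, treated for a known set in [5], is also left open here.

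## Appendix A. Proof of Theorem 3.1

Throughout, $L=D=1$.

**LEMMA A.1.** *In every frame, with $e=Q_m/m$,*
$$\frac1m\sum_{i=0}^{m-1}\langle P_i(Q_i),d_i\rangle\ge\|e\|^\kappa-\gamma_m.$$

*Proof.* We have $\|d_i\|\le1$. Put $V_i=\phi(Q_i)+9(m+1-i)$ and $\xi_i=\langle\phi'(Q_i),d_i\rangle$. Combining (A2) with $\phi(Q_i-d_i)\ge\phi(Q_i)-\xi_i$ gives $\phi(Q_{i+1})\le\phi(Q_i)+\xi_i+1$. Hence

$$0<V_{i+1}\le V_i+\xi_i-8.$$

Taking $x=0$ in (A2) gives $|d_i|\le S^{1/s}$, so $|\xi_i|\le s\,\phi(Q_i)^{1-1/s}\le2\sqrt{V_i}$. Let $r=(\xi_i-8)/V_i>-1$. Since $V_i\ge18$ for $i<m$,

$$\tfrac12r^2\le(4V_i+64)/V_i^2\le8/V_i.$$

For $0<\rho\le2$ we have $(1+r)^\rho\le1+\rho r+\frac\rho2r^2$. This follows from concavity if $\rho\le1$, and from $(1+r)^\rho\le(1+r)(1+(\rho-1)r)$ otherwise. Therefore

$$V_{i+1}^\rho\le V_i^\rho+\rho V_i^{\rho-1}\xi_i.$$

Sum over $i$, use $V_m\ge\|Q_m\|^s/S$ and $V_0\le18m$, and multiply by $S^\rho m^{-\kappa}$. ∎

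**LEMMA A.2.** *Let frame $F$ have length $\ell_F$ and parameters $h_F,\beta_F$. Let $e_F$ be the mean of $w-z$ over $F$. Then*

$$\sum_t\Big[a_t\langle g_t,z_t-x^*\rangle+8N^{-\kappa}\|z_t-c_t\|^\kappa\Big]+\sum_F\ell_F\Big[\langle h_F,e_F\rangle+\beta_F\|e_F\|^\kappa\Big]\le\alpha_N+\gamma_m\sum_F\ell_F\beta_F.$$

*Proof.* Let $\Phi(\theta)=\max_{y\in\mathcal Y}\{\langle\theta,y\rangle-\sigma\omega(y)\}$. At every time in round $t$, step 5 and (A1) give

$$\Phi(\theta_{t-1}+a_t(u-g_t))\le\Phi(\theta_{t-1})-\sigma\|z-c_t\|^q+a_t\langle u-g_t,z\rangle.$$

Average over $I_t$ and apply Jensen's inequality to $\Phi$ and to $\|\cdot\|^q$:

$$\Phi(\theta_t)\le\Phi(\theta_{t-1})-\sigma\|z_t-c_t\|^q+\int_{I_t}\langle u-g_t,z\rangle.$$

Sum over $t$. Since $\Phi(\theta_N)-\Phi(0)\ge\langle\theta_N,x^*\rangle-\sigma\Omega$, we get

$$\sum_t\Big[a_t\langle g_t,z_t-x^*\rangle+\sigma\|z_t-c_t\|^q\Big]+\int_0^1\langle u,x^*-z\rangle\le\sigma\Omega.\tag{A.1}$$

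The definition of LO gives $\langle u,x^*\rangle\ge\langle u,w\rangle$. By Lemma A.1,

$$\int_F\langle u,x^*-z\rangle\ge\int_F\langle u,w-z\rangle\ge\ell_F\Big[\langle h_F,e_F\rangle+\beta_F(\|e_F\|^\kappa-\gamma_m)\Big].$$

Finally, let $r_0=(\Omega/N)^{1/q}$. For $r\ge0$ we have $r^\kappa\le r_0^\kappa+r_0^{\kappa-q}r^q$, that is, $\sigma r^q\ge8N^{-\kappa}(r^\kappa-r_0^\kappa)$. Insert both bounds in (A.1), and note that $\sigma\Omega=8N^{1-\kappa}r_0^\kappa=\alpha_N/2$. ∎

**LEMMA A.3.** *For any points $c_t,\zeta_t$, the recursions for $y_t$ and $x_t$ imply*
$$\Delta(x_N)\le\sum_t\Big[a_t\langle g_t,\zeta_t-x^*\rangle+4N^{-\kappa}\|\zeta_t-c_t\|^\kappa\Big].$$

*Proof.* We have $x_t-y_t=(a_t/A_t)(\zeta_t-c_t)$ and $A_t^{1-\kappa}a_t^\kappa\le2^\kappa t^{2-\kappa}N^{-2}\le4N^{-\kappa}$. By (1.1) and convexity,

$$\begin{aligned}A_tf(x_t)&\le A_tf(y_t)+\langle g_t,A_{t-1}(x_{t-1}-y_t)+a_t(\zeta_t-y_t)\rangle+4N^{-\kappa}\|\zeta_t-c_t\|^\kappa\\&\le A_{t-1}f(x_{t-1})+a_tf(x^*)+a_t\langle g_t,\zeta_t-x^*\rangle+4N^{-\kappa}\|\zeta_t-c_t\|^\kappa.\end{aligned}$$

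Sum over $t$, using $A_0=0$ and $A_N=1$. ∎

*Remark.* The choice $c_t=x_{t-1}$, $\zeta_t=\mathrm{LO}(g_t)$ is a Frank-Wolfe method. Lemma A.3 bounds its error after $M$ rounds by $4M^{1-\kappa}$.

*Proof of Theorem 3.1.* (i) Here $x_N=\bar w$. In round $t$ we have $e_F=w_t-z_t$, $h_F=g_t$ and $\ell_F\beta_F=8N^{-\kappa}$. Also,

$$\|w_t-c_t\|^\kappa\le2\|w_t-z_t\|^\kappa+2\|z_t-c_t\|^\kappa.$$

So the right side of Lemma A.3 is at most the left side of Lemma A.2, which is at most $\alpha_N+8N^{1-\kappa}\gamma_m$.

(ii) Here $e_F=e:=\bar w-x_N$. Lemmas A.2 and A.3 give

$$\Delta(x_N)+\langle h,e\rangle+18\|e\|^\kappa\le\alpha_N+18\gamma_m.$$

For $\bar g\in\partial f(\bar w)$ we have $f(\bar w)\le f(x_N)+\langle\bar g,e\rangle$. Hence

$$\Delta(\bar w)\le\alpha_N+18\gamma_m+\langle\bar g-h,e\rangle-18\|e\|^\kappa.\tag{A.2}$$

By optimality, some $g^*\in\partial f(x^*)$ satisfies $\langle g^*,x-x^*\rangle\ge0$ on $\mathcal X$. For $x\in\mathcal X$, $g\in\partial f(x)$ and any $d$,

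$$f(x^*)+\langle g^*,d\rangle\le f(x+d)\le f(x)+\langle g,d\rangle+\|d\|^\kappa.$$

Thus $\langle g^*-g,d\rangle\le\Delta(x)+\|d\|^\kappa$. Apply this with $(x,d)=(\bar w,-9e)$ and with $(x^\circ,9e)$, add, and divide by 9:

$$\langle\bar g-h,e\rangle\le\tfrac19\Delta(\bar w)+\tfrac19\Delta(x^\circ)+18\|e\|^\kappa.$$

Substituting in (A.2) proves (ii).

(iii) Start from the point in (3.1), and let $J=\lfloor\log_2M\rfloor$. For $j=J,\dots,0$, run (ii) from the previous output, with $\lceil N/2^j\rceil$ rounds and $\lceil K/2^j\rceil$ slots. The total counts are at most $4N+J+2\le6N$ and $4K+1\le5K$.

The decay exponents of $\alpha$ and $\gamma$ are at most 2. So the final error is at most

$$8^{-J-1}+\tfrac98\sum_{j\ge0}8^{-j}4^j(\alpha_N+18\gamma_K)\le M^{-3}+3\alpha_N+41\gamma_K.\qquad∎$$

## Appendix B. Proofs of Theorems 4.1, 4.2 and 5.1

Here $\|\cdot\|=\|\cdot\|_p$, and $\mathcal B$ is its unit ball. The *remainder* of $f$ is $f(x+d)-f(x)-\langle g,d\rangle$, where $g\in\partial f(x)$.

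### B.1. Hidden vectors

Split $Jb^2$ coordinates into $J$ equal blocks. Let $\xi_j$ have independent random signs on a uniformly random $b$-element subset of block $j$, and zeros elsewhere. Draw $\xi_1,\dots,\xi_J$ independently, and define

$$v_j=b^{-1/p}\xi_j,\qquad t_j(x)=b^{-1/p^*}\langle\xi_j,x\rangle.$$

The vectors $v_j$ and the functionals $t_j$ have norm one and are biorthogonal.

For a fixed $x$ with $j$-th block $x^{[j]}$, we have $\mathbb E\langle\xi_j,x\rangle^2=\|x^{[j]}\|_2^2/b$. Also $\|x^{[j]}\|_2\le b^{(1-2/r)_+}\|x\|_r$ for $1\le r\le\infty$. Taking $r=p^*$, $r=p$ or $r=2$ gives

$$\mathbb E\langle c,v_j\rangle^2\le\|c\|_{p^*}^2/b,\qquad\mathbb E\,t_j(x)^2\le\|x\|_q^2/b.\tag{B.1}$$

Fix the algorithm's random seed. We simulate the oracles with a counter $k$, initially zero. At each call, $k$ is updated by a stated rule, and the answer is computed from $\xi_1,\dots,\xi_k$ alone.

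Given $\eta>0$, call a first-order query or output $x$ *blind* if $|t_j(x)|\le\eta\|x\|_q$ for all $j>k$. Call a linear query $c$ blind if $|\langle c,v_j\rangle|\le\eta\|c\|_{p^*}$ for all $j>k$. In both cases $k$ is the value before the call.

**LEMMA B.1.** *If $b\ge2(N+K+1)J/\eta^2$, then with probability at least $1/2$ all queries and the output of the simulated run are blind.*

*Proof.* Given the simulated history, the vectors $\xi_j$ with $j>k$ keep their original distribution. Apply (B.1), Chebyshev's inequality and a union bound. ∎

We take the least such $b$. In each proof below, the simulated answers to blind queries equal the true answers. The real and simulated runs therefore coincide on the event of Lemma B.1. It suffices to bound the error on that event, since averaging over the seed and the $\xi_j$ then gives a fixed hard instance.

### B.2. An objective that sees only groups already entered

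**LEMMA B.2.** *Let $1\le p\le\kappa\le2$ and $\Gamma=32M$. Let $\tau_1,\dots,\tau_\Gamma$ be linear functionals with $\|(\tau_i(d))_i\|_p\le\Lambda\|d\|$, where $\Lambda\ge1$. There is a differentiable convex $f$ with these properties.*

*(a) It satisfies (1.1) with $L=99\Lambda^\kappa$.*

*(b) To compute $f(x)$ and $\nabla f(x)$, one may replace by zero every $\tau_i$ with $\tau_i(x)<\sqrt{1+\|x\|_2^2}/\Gamma$.*

*(c) Suppose $\sum_{i\le2M}\tau_i(\hat x)\ge1/2$, $\|\bar v\|_2^2\le1/\Gamma$, and $\tau_i(\bar v)=1/\Gamma$ for all $i$. Then $f(\hat x)-f(\bar v)\ge M^{1-\kappa}/16$.*

*Proof.* Define

$$\psi(t)=\begin{cases}0,&t\le1/2,\\ \frac12(t-\frac12)^2,&1/2\le t\le3/2,\\ t-1,&t\ge3/2,\end{cases}\qquad\chi(a,r)=r+r\psi(a/r),\quad r>0.$$

The function $\chi$ is convex and continuously differentiable, with both partial derivatives in $[0,1]$. It is at least $\max\{a,r\}$. It equals $r$ for $a\le r/2$, and equals $a$ for $a\ge3r/2$. Put

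$$r(x)=\frac2\Gamma\sqrt{1+\|x\|_2^2},\qquad\chi_i(x)=\chi(\tau_i(x),r(x)),\qquad f=\sum_{i=1}^\Gamma\chi_i^\kappa.$$

Then $f$ is convex and differentiable, and (b) holds.

(a) Fix $x,d$, and let $\delta_i=|\tau_i(d)|+2\|d\|_2/\Gamma$. On the segment from $x$ to $x+d$, parametrized by $[0,1]$, the function $\chi_i$ is $\delta_i$-Lipschitz and has a Lipschitz derivative.

Its second derivative vanishes where $\tau_i>3r/2$. Elsewhere $\chi_i\le3r/2$. Using $\ddot r\le\delta_i^2/r$, we obtain almost everywhere

$$\ddot\chi_i=\frac{\psi''(\tau_i/r)}r\Big(\dot\tau_i-\frac{\tau_i}r\dot r\Big)^2+(\partial_r\chi)\,\ddot r\le\frac{13\delta_i^2}{4r}\le\frac{5\delta_i^2}{\chi_i}.$$

Let $E_i$ be the remainder of $\chi_i$. We always have $E_i\le2\delta_i$. If $\delta_i\le\chi_i(x)/2$, then $\chi_i\ge\chi_i(x)/2$ on the segment, so $E_i\le5\delta_i^2/\chi_i(x)$. Otherwise this last bound follows from $E_i\le2\delta_i$. Interpolating the two bounds gives $E_i\le5\delta_i^\kappa\chi_i(x)^{1-\kappa}$.

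For $A,B>0$ we have $B^\kappa\le A^\kappa+\kappa A^{\kappa-1}(B-A)+|B-A|^\kappa$. So the remainder of $\chi_i^\kappa$ is at most $\kappa\chi_i(x)^{\kappa-1}E_i+\delta_i^\kappa\le11\delta_i^\kappa$. Since $p\le\kappa\le2$,

$$\|(\delta_i)_i\|_\kappa\le\Lambda\|d\|+2\|d\|_2\le3\Lambda\|d\|,$$

which proves (a).

(c) Let $r_0=2/\Gamma=1/(16M)$. Then $f(\bar v)=\Gamma r(\bar v)^\kappa\le(\Gamma+1)r_0^\kappa$. Jensen's inequality on the first $2M$ terms gives

$$f(\hat x)\ge2M(4M)^{-\kappa}+(\Gamma-2M)r_0^\kappa.$$

The difference is at least $2M(4M)^{-\kappa}-3M(16M)^{-\kappa}\ge M^{1-\kappa}/16$. ∎

### B.3. Proof of Theorem 4.1

**The set.** The integer $J$ is chosen below. Put $\eta=1/(12J^2)$ and

$$\mathcal X=\operatorname{conv}\bigcup_{j=1}^J\big(v_j+3\eta(J-j)\mathcal B\big)\subseteq\tfrac54\mathcal B,\qquad\bar v=\frac1J\sum_jv_j\in\mathcal X.$$

The minimum of $\langle c,\cdot\rangle$ on the $j$-th ball is $\langle c,v_j\rangle-3\eta(J-j)\|c\|_{p^*}$. The oracle selects the least minimizing $j$. It returns $v_j+3\eta(J-j)y(c)$, where $y(c)$ is a fixed minimizer of $\langle c,\cdot\rangle$ on $\mathcal B$.

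For a blind $c$, ball $k+1$ is at least as good as every later ball. So the simulation increases $k$ by one and uses only the first $k$ balls.

Every $\hat x\in\mathcal X$ lies within $1/(4J)$ of $\operatorname{conv}\{v_j\}$, so $\sum_jt_j(\hat x)\ge3/4$. If the output $\hat x$ is blind, then

$$\sum_{j\le k'}t_j(\hat x)\ge\tfrac34-\tfrac54J\eta\ge\tfrac12\qquad\text{whenever }k\le k'\le J.\tag{B.2}$$

**Case $\kappa\ge p$.** Let $m=\lceil K/M\rceil$ and $J=32Mm$. Split $\{1,\dots,J\}$ into $\Gamma=32M$ consecutive groups of size $m$. Let $\tau_i$ be the sum of the $t_j$ in group $i$. The supports are disjoint, so Hölder's inequality shows that Lemma B.2 applies with $\Lambda=m^{1/p^*}$.

Suppose $x$ is blind and every index in group $i$ exceeds $k$. Then

$$\tau_i(x)\le m\eta\|x\|_2<\sqrt{1+\|x\|_2^2}/\Gamma.$$

By Lemma B.2(b), the simulation can answer a first-order call after rounding $k$ up to a multiple of $m$. Either $M=N$ or $m=1$, and in both cases $N(m-1)\le K$. Thus, throughout the run,

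$$k\le K+N(m-1)\le2K\le2Mm.$$

By (B.2), $\sum_{i\le2M}\tau_i(\hat x)\ge1/2$. Also $\tau_i(\bar v)=1/\Gamma$ and $\|\bar v\|_2^2\le1/J$. Lemma B.2(c) gives error at least $M^{1-\kappa}/16$. Divide by $LR^\kappa=99m^{\kappa/p^*}(5/4)^\kappa$ and use $m\le2K/M$. The result is at least a constant times

$$M^{1-\kappa}(K/M)^{-\kappa/p^*}=K^{-\kappa/p^*}M^{1-\kappa/p}.$$

**Case $\kappa<p$.** Take $f=\|x\|^\kappa$ and $J=\lceil4^{p^*}\rceil K$.

Clarkson's inequality bounds the remainder of $\|x\|^p$ by $2\|d\|^p$. If $\|d\|<\|x\|$, concavity of $t^{\kappa/p}$ then bounds the remainder of $f$ by $2\|x\|^{\kappa-p}\|d\|^p\le2\|d\|^\kappa$. Otherwise the remainder is at most $(2^\kappa+\kappa)\|d\|^\kappa$. So (1.1) holds with $L=6$.

First-order calls reveal nothing, so $k\le K$. By (B.2) and Hölder's inequality, $\|\hat x\|\ge\frac12K^{-1/p^*}$. On the other hand, $\|\bar v\|=J^{-1/p^*}\le\frac14K^{-1/p^*}$. The error is therefore at least $\frac3{16}K^{-\kappa/p^*}$. ∎

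### B.4. Proof of Theorem 4.2

Take $\mathcal X=\mathcal B$, so that LO reveals nothing. Let $J=N+1$, $\delta=J^{-1-1/p}/8$, $\eta=\delta/2$ and $\lambda=\delta/12$. Define

$$H(y)=\max_{j\le J}\big\{-t_j(y)+(J-j)\delta(1+\|y\|)\big\},\qquad f(x)=\min_y\Big\{H(y)+\frac{\|x-y\|^2}\lambda\Big\}.$$

Both functions are convex and 2-Lipschitz. Every minimizing $y$ lies within $2\lambda$ of $x$, and $H-\lambda\le f\le H$.

Using the same $y$ at $x\pm d$, (A2) gives $f(x+d)+f(x-d)-2f(x)\le2p\|d\|^2/\lambda$. So the remainder is at most $\min\{4\|d\|,2p\|d\|^2/\lambda\}$. Hence (1.1) holds with $L=2p\lambda^{1-\kappa}$.

Let $x$ be blind and $\|y-x\|\le3\lambda$. At $y$, term $k+1$ of $H$ exceeds every later term by at least

$$\delta(1+\|y\|)-2\eta\|x\|-6\lambda\ge\delta(1-3\lambda)-\delta/2>0.$$

Near $x$, the function $f$ therefore agrees with the one obtained by keeping only the first $k+1$ terms. The simulation increases $k$ by one per first-order call, so $k<J$ at the end.

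A blind output has $f(\hat x)\ge-t_J(\hat x)-\lambda\ge-\delta$. At the feasible point $J^{-1/p}\sum_jv_j$ we have $f\le-J^{-1/p}+2J\delta=-6J\delta$. The error divided by $L$ is thus at least

$$5J\delta\lambda^{\kappa-1}/(2p)\ge c_pN^{1-\kappa-\kappa/p}.\qquad∎$$

### B.5. Proof of Theorem 5.1

Let $m=\lceil K/M\rceil$ and $J=32Mm\le64K$. An adversary builds a list of $J$ coordinates, and $\mathcal X$ is the face they span. Consecutive runs of $m$ listed coordinates form the groups. Let $\tau_i(x)$ be the mass of $x$ on group $i$, and take $f$ from Lemma B.2 with $\Lambda=1$.

Each coordinate is listed, rejected or undecided. Initially all are undecided.

- **On a linear query $c$,** return the unit vector of the least index that minimizes $c_j$ among non-rejected coordinates. If that coordinate was undecided, append it to the list.
- **On a first-order query $x$,** append undecided coordinates until the list length is a multiple of $m$. Then reject the undecided coordinates with $x_j\ge1/J$, of which there are at most $J$. Every later group will have $\tau_i(x)<1/\Gamma$, so Lemma B.2(b) determines the answer.

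When the algorithm stops, the list has at most $K+N(m-1)\le2Mm$ entries. The output $\hat x$ must lie in the simplex. Reject the undecided coordinates with $\hat x_j\ge1/(2J)$, of which there are at most $2J$, and complete the list.

At most $(N+3)J\le n$ coordinates are ever decided, so every step is possible. All answers are correct for the final instance.

The feasible output $\hat x$ has mass at most $1/2$ outside the first $2M$ groups. Apply Lemma B.2(c), with $\bar v$ the barycenter of $\mathcal X$. The error is at least $M^{1-\kappa}/16$ with $L=99$. Rescaling $f$ completes the proof. ∎
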